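# A deterministic 2.6-approximation algorithm for the *a priori* traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *a priori* traveling salesman problem, a tour through $n$ points of a metric space must be fixed before it is known which points are active. Its cost is its expected length after the inactive points are skipped. We study the model in which the points are active independently, with given probabilities. Shmoys and Talwar obtained approximation guarantees of 4 with randomization and 8 without it, and the best published guarantees are now 3.1 and 5.9.

We give a deterministic polynomial-time algorithm whose tour costs at most 2.6 times as much as an optimal *a priori* tour. A deterministic variant achieves the ratio 2.36 in quasi-polynomial time. The variant runs in polynomial time when the activation probabilities are bounded below by a positive constant.

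## 1 Introduction

An instance of the *a priori* traveling salesman problem (TSP) consists of a set $N$ of $n$ points, symmetric distances $c$ that obey the triangle inequality, and the distribution of a random active set $A\subseteq N$. We seek a tour of $N$ whose restriction to $A$ has minimum expected length. The problem goes back to Jaillet and Bertsimas [1, 2]. For arbitrary distributions, Schalekamp and Shmoys [3] gave a randomized $O(\log n)$-approximation algorithm. We consider only the *independent activation* model, in which each point $j$ belongs to $A$ independently with a given probability $p_j$.

For this model, Shmoys and Talwar [4] gave a randomized 4-approximation algorithm and a deterministic 8-approximation algorithm. Garg, Gupta, Leonardi, and Sankowski [5] found a constant guarantee independently. Van Zuylen [6] lowered the deterministic ratio to 6.5. The strongest published results are a randomized ratio of 3.1 and a deterministic ratio of 5.9, both due to Blauth, Neuwohner, Puhlmann, and Vygen [7]; see [8, 9] for recent accounts.

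The algorithms of [4, 6, 7] build a *master route solution*: a tour of a subset $S$, together with a round trip from $S$ to every other active point. Blauth et al. showed that the sampling algorithm for constructing such solutions cannot beat 2.655, even if the tour of $S$ is optimal. They also showed that the worst-case ratio of the best master route solution to the optimum lies between 2.541 and 2.6. That upper bound does not come with an efficient algorithm.

We obtain the ratio 2.6 deterministically in polynomial time (Theorem 11). We also obtain the ratio 2.36 deterministically, with running time $n^{O(\min\{\log n,\,1/p_{\min}\})}$ times a polynomial in the input size, where $p_{\min}$ is the smallest positive $p_j$ (Theorem 13). As in [7], we compare with the best *a priori* tour, rather than with a tour chosen after $A$ is revealed. The exponents in our running times are very large.

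Our algorithm also starts from a sample $S$. It then joins the points of $S$ by *routes* that serve other points along the way. A linear program chooses a fractional spanning tree of routes and decides which points each route offers to serve. We round it to a spanning tree and correct parities as Christofides does [10]. Whatever the chosen routes do not serve is served by round trips. There are two difficulties. The cost of a route is quadratic in the points assigned to it, and after rounding, several routes may compete for the same point. We handle both by bounding the cost of a route by the length of a walk through a constant number of guessed points, which we call pivots.

Several ingredients come from earlier work. From [7] we take the ideas of splitting points into pieces of small probability, reducing to a rooted instance, and using subadditivity of distance sums along an optimal tour. Linearizing a cost by guessing a sample is familiar from dense arrangement problems [11], and Christalla, Puhlmann, and Traub [8] bound costs through selected intermediate points in the asymmetric *a priori* TSP. The rounding uses the pipage method [12, 13].

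## 2 The approximation algorithm

### 2.1 Preliminaries

The *value* of a tour $\tau$ is $E_A[c(\tau_A)]$, where $\tau_A$ is $\tau$ shortcut to $A$. Let $OPT$ be the minimum value. Throughout, $\varepsilon$ is a small constant such that $1/\varepsilon$ is an odd integer. The constants hidden in error terms do not depend on $\varepsilon$; those in running times may.

For distributions $\mu,\nu$ on points, $c(\mu,\nu)$ denotes the expected distance between independent draws from them. This obeys the triangle inequality, although $c(\mu,\mu)$ may be positive.

We discard points with $p_j=0$. The value of a tour is a sum of terms of the form $c(i,j)p_ip_j\prod_k(1-p_k)$. Lowering each $p_j$ to a number in $[(1-\varepsilon)p_j,p_j]$ therefore multiplies the value by at least $(1-\varepsilon)^2$. By the triangle inequality, it does not increase the value. So we may assume that $p_j=1-e^{-m_j}$ for a positive rational *mass* $m_j=O(\log(1/\varepsilon))$. Let $M=\sum_j m_j$.

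A *layout* assigns to each $x\in[0,M]$ a distribution $\nu(x)$ on $N$, piecewise constant in $x$, so that each point $j$ receives total mass $m_j$. *Requests* arrive on $[0,M]$ as a Poisson process of rate 1, and a request at $x$ gets an independent label from $\nu(x)$. The value of the layout is the expected length of the closed walk through these labels in order, namely

$$\frac12\iint_{[0,M]^2}\Big(e^{-|x-y|}+e^{-(M-|x-y|)}\Big)\,c(\nu(x),\nu(y))\,dx\,dy. \tag{1}$$

A tour corresponds to a layout of the same value in which each point occupies a single interval.

A *rooted* instance has an additional point $r$ that is always active, and the walk starts and ends there. In that case we delete the second exponential from (1) and add $\int_0^M(e^{-x}+e^{-(M-x)})\,c(r,\nu(x))\,dx$.

When $x$ and $y$ each move by at most $\varepsilon$, the exponential weights change by a factor of at most $e^{2\varepsilon}$. This gives the following fact.

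**Fact 1** *Partition $[0,M]$ into intervals of length at most $\varepsilon$. If two layouts give every point the same mass in every interval, then their values are within a factor $e^{2\varepsilon}$.*

**Lemma 2** *A layout with rational data can be turned into a tour in deterministic polynomial time, while increasing its value by a factor of at most $1+O(\varepsilon)$.*

*Proof.* By Fact 1, we may rearrange the layout into polynomially many blocks, each holding a single point. Consider a point $j$ with several blocks. Choose one of them with probability proportional to its length, and move all the mass of $j$ there.

This does not increase the expected value. Indeed, given that $j$ has a request in the old layout, a uniformly chosen one of its requests lies in a block with exactly this distribution, independently of the other points. Skipping the other requests of $j$ cannot lengthen the walk.

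We evaluate every choice of block to relative error $\varepsilon/n$, take the best, and repeat for each $j$. ∎

### 2.2 Special Case: a root that is always active

**The reference layout.** By adding a dummy point at the location of $r$, we may assume that $M$ is a multiple of $\varepsilon$. Lay out an optimal tour on $[0,M]$ and fill the rest of the real line with $r$. Call $[i\varepsilon,(i+1)\varepsilon)$ *slot $i$*. Let $\mu_i$ be the average distribution in slot $i$, and put $\mu(x)=\mu_i$ for $x$ in that slot. This layout is used only in the analysis. Define

$$C(u)=\int_{\mathbb R}c(\mu(x),\mu(x+u))\,dx,\qquad L=\int_0^\infty e^{-u}C(u)\,du,\qquad J=\frac18\int_0^\infty e^{-u/2}C(u)\,du .$$

The function $C$ is even and subadditive. The number $L$ is the value of the layout $\mu$, so $L\le e^{2\varepsilon}OPT$.

By a *step* we mean an exponential random variable of rate $3/2$. Let $G_k$ be the expectation of $C$ at a sum of $k$ independent steps. For an interval $I$, let $\Delta(I)=\max_{x,y\in I}c(\mu(x),\mu(y))$.

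**Fact 3** *We have $G_{k+l}\le G_k+G_l$ and*

$$L=\sum_{k\ge1}\frac{2}{3^{k}}\,G_k,\qquad J=\frac1{12}\sum_{k\ge1}\Big(\frac23\Big)^{k-1}G_k. \tag{2}$$

*Moreover, $\int_{\mathbb R}\Delta([x,x+\ell])\,dx=O((1+\ell)L/\varepsilon)$.*

*Proof.* The first inequality follows from subadditivity. The identities hold because a sum of a geometric number of steps is exponential.

For the last claim, $\Delta(I)$ is at most twice the sum of $c(\mu_i,\mu_{i+1})$ over the slots $i$ that meet $I$. Each slot meets $[x,x+\ell]$ for a set of $x$ of measure $\ell+\varepsilon$. Finally, $\sum_i c(\mu_i,\mu_{i+1})=C(\varepsilon)/\varepsilon$, and

$$C(\varepsilon)\le\int_0^1\big(C(u)+C(u+\varepsilon)\big)\,du=O(L).\qquad ∎$$

**Routes.** A *route* consists of

- a *shape* $z_0\le z_1\le z_2\le z_3$ of real numbers;
- two points $s,s'$, its *terminals*, placed at $z_1$ and $z_2$;
- for each slot $i$, a distribution $\nu_i$ on $N\cup\{r\}$ and a point $t_i$, its *pivot*.

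The pivot at a position is the pivot of the slot containing that position. The *inner* interval of the route is $[z_1,z_2]$. Its *outer* intervals are $[(z_0+z_1)/2,\,z_1]$ and $[z_2,\,(z_2+z_3)/2]$.

A route has three independent Poisson processes of requests, each of rate $1/2$. Types 1 and 2 arrive on the inner interval, and type 3 on the outer intervals. A request in slot $i$ gets a label from $\nu_i$. A request of type $h$ in slot $i$ with label $j$ is *real* independently with an *acceptance probability* $\alpha_{ih}(j)$.

Only real requests need to be served. The others stand for mass that is served elsewhere. Put $q=1/e$. The *nominal* acceptance probabilities depend only on the type:

$$\alpha_1=2-3q,\qquad \alpha_2=q,\qquad \alpha_3=q(2-3q).$$

We now define a walk from $s$ to $s'$ that visits the real requests from left to right.

A *link* between two consecutive requests is a path of two edges through a pivot. The position of this pivot is one fresh, independent step away from the left request. If both requests have type 1, the step goes to the right. Otherwise it goes to the left with probability $5/8$ and to the right with probability $3/8$.

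The type-1 requests, real or not, cut the inner interval into *gaps*. The walk crosses the gaps in order. Let $b_1,\dots,b_k$ be the type-2 requests in a gap, real or not, from left to right. Instructions about $b_k$ are void when $k=0$.

**(a)** Suppose that the ends of the gap are $s$ and $s'$. Make a round trip from $s$ to each real $b_i$ with $i<k$. Then go to $s'$, through $b_k$ if it is real and directly otherwise.

**(b)** Suppose that the ends are $s$ and a request $a$. Make the same round trips. If $b_k$ is real, go to $b_k$ and then by a link to $a$. Otherwise go directly to $a$. A gap between a request and $s'$ is treated as the mirror image, with links as defined above.

**(c)** Suppose that the ends are requests $a$ and $a'$.

- If $k=0$, use a link.
- If $k=1$ and $b_1$ is real, use links from $a$ to $b_1$ and from $b_1$ to $a'$. If $b_1$ is not real, go through the pivot at the position of $b_1$.
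- If $k\ge2$, let $t$ be the pivot one fresh step to the right of $b_1$. If $b_1$ is real, go by a link to $b_1$ and then to $t$; otherwise go directly to $t$. Make round trips from $t$ to the real requests among $b_2,\dots,b_{k-1}$. If $b_k$ is real, go to $b_k$ and then by a link to $a'$; otherwise go directly to $a'$.

**(d)** Shortcut each type-1 request that is not real and whose two adjacent gaps both have $k=0$.

**(e)** Serve the real type-3 requests on the left by round trips from $s$ at the start. Serve those on the right by round trips from $s'$ at the end. There is one exception. If the inner interval has no request, select the last type-3 request on the left or, failing that, the first one on the right. If a request is selected and is real, omit its round trip and go through it from $s$ to $s'$.

Whether a request is real affects only its own part of the walk, between two stops that are visited in any case. Also, no edge of the walk joins two requests. Hence:

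**Fact 4** *For fixed distributions $\nu_i$, the expected length of the walk is affine in the acceptance probabilities. For the nominal probabilities, it is affine in the distributions $\nu_i$.*

**Routes along the reference layout.** Suppose that labeled sample points are placed on the real line. Any four consecutive ones define a *reference route*. Their positions are its shape, and the middle two are its terminals. We take $\nu_i=\mu_i$, draw each $t_i$ independently from $\mu_i$, and use the nominal probabilities.

The *charge* of the quadruple is the expected length of this route's walk, averaged also over the pivots, plus

$$(2q-\alpha_3)\int_{z_1}^{z_2}c(\mu(x),s(x))\,dx+\tfrac12\,c(s,s'). \tag{3}$$

Here $s(x)$ is the label of the sample point whose position is nearest to $x$. The inner intervals of the reference routes tile the line, and so do the outer intervals. The routes therefore leave a fraction $1-(\alpha_1+\alpha_2+\alpha_3)/2=q-\alpha_3/2$ of the mass unserved. The first term of (3) pays for round trips to this mass. The second will pay for parity correction.

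**Lemma 5** *Let the sample be a Poisson process of rate $1/2$, with independent labels from $\mu(x)$. Then the expected total charge is at most $2.599L$.*

*Proof.* Price an edge between positions $x$ and $y$ at $c(\mu(x),\mu(y))$. This equals its expected length, except for two pivots in the same slot, where it is an upper bound. The process of positions is translation invariant. So a class of edges that occurs at rate $\beta$, and whose ends are a random distance $U$ apart, has expected total price $\beta E[C(U)]$.

The distance from a fixed position to the nearest sample point is exponential of rate 1. Thus the first term of (3) and the round trips of rule (e), before its exception is applied, cost $2qL$ together. The second term of (3) contributes $J$.

The terminals and the requests of types 1 and 2 form a Poisson process of rate $3/2$, in which the three kinds are independent and equally likely. Gaps of kinds (a), (b), and (c) therefore occur at rates $1/4$, $1/2$, and $1/4$. A gap contains $k$ requests with probability $\frac23 3^{-k}$, and then consists of $k+1$ independent steps. By (2),

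$$E[G_{k+1}]=L,\quad E[G_k;\,k\ge1]=\frac L3,\quad E[G_{k+1};\,k\ge1]=L-\frac23G_1,\quad E\Big[\sum_{1\le i<k}G_i\Big]=\frac L6. \tag{4}$$

The difference of two independent steps is a step with a uniformly random sign. A link thus costs $2G_1$ if its step goes to the right, and $G_1+G_2$ if it goes to the left. A link at a type-2 request costs $P=(11G_1+5G_2)/8$ on average. By (4), gaps of kinds (a) and (b) have average costs

$$W_a=L+q\Big(G_1-\frac L3\Big),\qquad W_b=L+\frac q3\,(2G_1+P-L).$$

Consider a gap of kind (c), conditioned on $k\ge2$. The distance $X$ from $b_1$ to $b_k$ is exponential of rate 1, and exceeds an independent step with probability $3/5$. By memorylessness, the edge $tb_k$ costs

$$K=(3L+2G_1)/5.$$

For $i\ge2$ we have $\Pr[k>i]=\frac12\Pr[k=i]$. So round trips from $t$ to all of $b_2,\dots,b_{k-1}$ would also cost $K$. The edges $at$ and $b_1t$ cost $G_2$ and $G_1$. The displacement from $t$ to $a'$ is $X$ plus or minus a step, with equal probabilities. Hence the edge $ta'$ costs $\frac12(3L-2G_1)+\frac12K=(9L-4G_1)/5$. Combining the cases $k=0$, $k=1$, and $k\ge2$ gives

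$$W_c=\frac43G_1+\frac49\big((1-q)G_1+qP\big)+\frac{1-q}{9}\Big(G_2+\frac{9L-4G_1}{5}\Big)+\frac q9\,(2P+G_1+2K).$$

Rule (d) is applied at rate $\frac29(1-\alpha_1)$. The stop after the skipped request is one step to its right. The stop before it is an independent step away. That stop is on the right if it is the pivot of a link and has overshot the request, which has probability $1/4$; otherwise it is on the left. So the rule replaces $2G_1$ by $\frac14G_1+\frac34G_2$.

Inner intervals without requests occur at rate $1/6$ and are one step long. Each outer interval has an independent exponential length of rate 1. It contains a type-3 request with probability $1/3$, and in that case the closest one is a step away from the terminal. The exception in (e) is therefore applied at rate $\frac16\cdot\frac59\alpha_3$. It replaces $3G_1$ by $G_1+G_2$.

The expected total charge is consequently at most

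$$2qL+J+\frac{W_a}4+\frac{W_b}2+\frac{W_c}4-\frac{1-\alpha_1}{18}(7G_1-3G_2)-\frac{5\alpha_3}{54}(2G_1-G_2).$$

This equals $\gamma_0L+\gamma_1G_1+\gamma_2G_2+J$, where

$$\begin{aligned}
\gamma_0&=\tfrac45+\tfrac{26}{15}q&&<1.4377,\\
\gamma_1&=\tfrac{19}{45}+\big(\tfrac{49}{90}+\tfrac{11}{24}\big)q-\tfrac7{18}(1-\alpha_1)-\tfrac5{27}\alpha_3&&<0.6898,\\
\gamma_2&=\tfrac{1-q}{36}+\tfrac5{24}q+\tfrac16(1-\alpha_1)+\tfrac5{54}\alpha_3&&<0.1421.
\end{aligned}$$

It remains to show that $\gamma_1G_1+\gamma_2G_2+J\le1.161L$. In the series (2) for $J$, apply $G_9\le G_4+G_5$ to half of the ninth term. Then apply $G_k\le G_{k-2}+G_2$ repeatedly to every remaining term with $k\ge7$. Writing $\theta=\frac1{24}(\frac23)^8$, we get

$$J\le\tfrac1{12}G_1+\big(\tfrac1{18}+\tfrac{16}{405}-2\theta\big)G_2+\tfrac1{27}G_3+\big(\tfrac2{81}+\theta\big)G_4+\tfrac4{135}G_5+\tfrac8{405}G_6. \tag{5}$$

Next apply $G_5\le G_2+G_3$ with weight $0.0201$, $G_6\le2G_3$ with weight $0.0144$, and $G_6\le G_2+G_4$ with weight $0.0022$. The table lists the resulting coefficients, rounded up in the first three rows and down in the last.

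| | $G_1$ | $G_2$ | $G_3$ | $G_4$ | $G_5$ | $G_6$ |
|---|---|---|---|---|---|---|
| right side of (5) | .08334 | .09182 | .03704 | .02632 | .02963 | .01976 |
| after the three splittings | .08334 | .11412 | .08594 | .02852 | .00953 | .00316 |
| after adding $\gamma_1G_1+\gamma_2G_2$ | .77314 | .25622 | .08594 | .02852 | .00953 | .00316 |
| $1.161L$ | .77400 | .25800 | .08600 | .02866 | .00955 | .00318 |

The last row dominates the third, all $G_k$ are nonnegative, and $1.4377+1.161<2.599$. ∎

**The linear program.** Let $S$ be a multiset of points that includes two copies $r^-,r^+$ of the root. Copies count as distinct terminals. Put $H=\varepsilon^{-2}$.

A *template* specifies two distinct terminals in $S$, a shape, and a pivot for each slot that meets $[z_0-H,z_3+H]$. Whenever the walk calls for a pivot outside these slots, it uses $s$ instead. We require the $z_i$ to be multiples of $\varepsilon^{12}$ with $z_3-z_0\le H$, and we identify shapes that differ by a shift of whole slots. There are thus constantly many shapes and polynomially many templates. A shape with $z_0=z_3$ gives a bare edge $ss'$.

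We regard the templates as the edges of a multigraph on $S$. For each template $\rho$ we introduce a variable $x_\rho$, and variables $y_{\rho i}(j)$ that stand for $x_\rho\nu_{\rho i}(j)$. Let $\lambda_{\rho i}$ and $\lambda'_{\rho i}$ be the lengths of the parts of slot $i$ in the inner and outer intervals. Put

$$I_j=\sum_{\rho,i}\lambda_{\rho i}\,y_{\rho i}(j),\qquad I'_j=\sum_{\rho,i}\lambda'_{\rho i}\,y_{\rho i}(j).$$

Let $W_\rho$ be the expected length of the walk under the nominal probabilities. By Fact 4, $x_\rho W_\rho$ is linear in $(x,y)$. Writing $c(j,S)$ for the distance from $j$ to its nearest terminal, we solve

$$\begin{array}{lll}
\min & \displaystyle\sum_\rho x_\rho W_\rho+\sum_{j\in N}2c(j,S)\Big(m_j-(1-q)I_j-\frac{\alpha_3}2I'_j\Big)\\[2mm]
\text{s.t.} & x\text{ lies in the spanning tree polytope},\quad y\ge0,\\
& \sum_{j\in N\cup\{r\}}y_{\rho i}(j)=x_\rho & \forall\rho,i,\\
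& \sum_i(\lambda_{\rho i}+\lambda'_{\rho i})\,y_{\rho i}(j)\le m_jx_\rho & \forall\rho,\ \forall j\in N,\\
& I_j\le m_j,\quad I'_j\le m_j & \forall j\in N.
\end{array}$$

Let $LP(S)$ be its optimal value, and let $TSP(S)$ be the length of a shortest tour of $S$.

The nominal probabilities, and the expected numbers of edges of each kind between given slots, form a finite list of constants independent of the input. Using rational approximations to them changes all costs by a factor $1\pm O(\varepsilon)$. We suppress this below.

**Lemma 6** *Given $S$, we can compute in deterministic polynomial time a layout of value at most $LP(S)+\frac12TSP(S)$.*

*Proof.* Fix an optimal $(x,y)$. It turns each template with $x_\rho>0$ into a route. We must choose a spanning tree $T$ of these routes, together with acceptance probabilities. For the label $r$ we keep the nominal probabilities.

A route serves mass $\frac12\lambda_{\rho i}\nu_{\rho i}(j)\alpha_{\rho ih}(j)$ of point $j$ through slot $i$ and type $h$, with $\lambda'$ in place of $\lambda$ when $h=3$. Let $\sigma_j$ be the total mass of $j$ served by $T$. Our aim is to achieve $\sigma_j\le m_j$ for all $j\in N$ and

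$$\sum_{\rho\in T}E[\text{length of the walk of }\rho]+\sum_{j\in N}2c(j,S)(m_j-\sigma_j)\le LP(S). \tag{6}$$

This suffices. Add to $T$ a minimum-cost perfect matching on its odd-degree terminals, which costs at most $\frac12TSP(S)$. Follow an Euler tour from $r^-$, and lay out the mass served by each route in the direction in which the route is traversed. At the first visit to a terminal, insert the unserved mass of the points nearest to it. The real requests of each route form a Poisson process with piecewise constant intensity. After dropping the label $r$ and rescaling to rate 1, we therefore have a layout. The walks, the matching, and round trips to the unserved mass visit its requests in order, which proves the bound.

By Fact 4, the left side of (6) has the form

$$\sum_j2c(j,S)m_j+\sum_{\rho\in T}w_\rho-\sum_{\rho\in T}\sum_{i,h,j}g_{\rho ihj}\cdot(\text{mass of $j$ served through }\rho,i,h),$$

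with computable coefficients $w_\rho$ and $g_{\rho ihj}$. The latter may have either sign.

We choose the acceptance probabilities of $j$ by an experiment. Each route in $T$ independently makes at most one *offer* to $j$:

- with probability $\lambda_{\rho i}\nu_{\rho i}(j)/m_j$, an inner offer of the two items $(\rho,i,1)$ and $(\rho,i,2)$;
- with probability $\lambda'_{\rho i}\nu_{\rho i}(j)/m_j$, an outer offer of the item $(\rho,i,3)$.

The constraints of the linear program ensure that these probabilities sum to at most 1. Item $(\rho,i,h)$ has profit $g_{\rho ihj}m_j/2$. The point accepts a most profitable set of at most two offered items. Let $F_j(T)$ be its expected profit.

Define $\alpha_{\rho ih}(j)$ as the probability that the item is accepted, given that it is offered. The mass served through an item is then $m_j/2$ times the probability that it is accepted. Hence $\sigma_j\le m_j$, and the left side of (6) equals $\sum_j2c(j,S)m_j-F(T)$, where

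$$F(T)=\sum_jF_j(T)-\sum_{\rho\in T}w_\rho .$$

These definitions make sense for any set $T$ of routes. The profit of $j$ is $\int_0^\infty\min\{2,Z_v\}\,dv$, where $Z_v$ counts the offered items of profit greater than $v$. This shows that $F$ is submodular. It also lets us compute the multilinear extension $\tilde F(x)$, the expectation of $F$ when each route $\rho$ is included independently with probability $x_\rho$. Indeed, $Z_v$ is then a sum of independent variables with values in $\{0,1,2\}$. The acceptance probabilities are computed in the same way, with ties broken in a fixed order.

We use pipage rounding [12, 13] in the following form. Given a point $x$ in a matroid base polytope and a submodular function $F$ whose multilinear extension can be evaluated, one can find a base $T$ with $F(T)\ge\tilde F(x)$ in deterministic polynomial time. Each step moves to the better end of a segment on which $\tilde F$ is convex, so monotonicity is not needed.

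It remains to bound $\tilde F_j(x)$ from below. By submodularity, the expected profit is a concave function $\phi(k)$ of the number $k$ of independent trials given to one route. Thus $\phi(k)\le\phi(0)+k(\phi(1)-\phi(0))$. It follows that replacing a Bernoulli number of trials by a Poisson number, with the same mean $x_\rho$, cannot increase the expected profit.

Do this for every route. The numbers of inner and outer offers become independent Poisson variables with means $I_j/m_j$ and $I'_j/m_j$. Add dummy offers of profit zero to raise both means to 1. The expected profit is at least that of the following rule.

- If there are at least two inner offers, accept the type-1 items of two random ones.
- If there is exactly one, accept both of its items.
- If there is none, accept two random outer offers, or all of them if there are fewer.

A given offer competes with a Poisson number $Z$, of mean 1, of other offers of its kind. A type-1 item is therefore accepted with probability $E[\min\{1,2/(1+Z)\}]=2-3q$. A type-2 item is accepted with probability $q$, and a type-3 item with probability $q(2-3q)$. These are the nominal probabilities. So $\sum_j2c(j,S)m_j-\tilde F(x)\le LP(S)$, and (6) follows. ∎

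**The sample.** The algorithm takes $S$ to be $r^-$, $r^+$, and a random multiset of points of $N$. For the analysis, give each sampled copy of $j$ an independent position in $[0,M]$ with density $\mu(x)(j)/m_j$. Outside $[0,M]$, add an independent Poisson process of rate $1/2$ with label $r$. Identify $r^-$ and $r^+$ with its points closest to $[0,M]$ on the two sides.

Call the sample *admissible* if quadruples of consecutive points with positions $z_0<\dots<z_3$ and labels $j_0,\dots,j_3$ occur with intensity at most

$$\psi(z_3-z_0)\prod_{i=0}^3\tfrac12\mu(z_i)(j_i),\qquad\text{where}\quad
\psi(\ell)=\begin{cases}(1+O(\varepsilon))\,e^{-\ell/2},&\ell\le H,\\ O(\ell^{-6}),&\ell>H.\end{cases} \tag{7}$$

For example, taking a Poisson number of copies of each $j$, with mean $m_j/2$, gives the process of Lemma 5. Its intensity is exactly (7) with $\psi(\ell)=e^{-\ell/2}$.

**Lemma 7** *For an admissible sample, $E[LP(S)+\frac12TSP(S)]\le(2.599+O(\varepsilon))L$.*

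*Proof.* The terminals, ordered by position, form a path from $r^-$ to $r^+$. It is a spanning tree, and its length is at least $TSP(S)$.

Round all positions down to multiples of $\varepsilon^{12}$. For each edge of the path, consider the quadruple that has this edge as its middle pair. If the quadruple spans at most $H$ before rounding, use its reference route with the rounded shape. Otherwise use the bare edge. The inner intervals have disjoint interiors, as do the outer intervals, and as do the three intervals of any one route. So this is a feasible solution of the linear program.

We compare its cost, plus half the length of the path, with the total charge. The two quadruples just beyond the ends of the path are not used, and their outer intervals may meet $[0,M]$. However, both of their terminals are labeled $r$, so their walks pay for round trips from $r$ to the mass they would have served. We keep these two terms in the sum.

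All terms are nonnegative, so we may bound the expectation by integrating against (7). In particular, we may treat the terminal labels as independent draws from $\mu$.

First consider a quadruple of span $\ell>H$. Its bare edge, the terms (3), and round trips to the mass it fails to serve cost $O(\ell)\,\Delta([z_0-1,z_3])$. Up to translation, the shapes of span in $[\ell,\ell+d\ell]$ have volume $\frac12\ell^2\,d\ell$. By Fact 3, these quadruples contribute

$$O\Big(\frac L\varepsilon\int_H^\infty\ell^2\cdot\ell^2\cdot\ell^{-6}\,d\ell\Big)=O(\varepsilon L).$$

Now consider a quadruple of span at most $H$. Couple the requests of the rounded and unrounded routes. Their walks agree unless a request falls in a set of length $O(\varepsilon^{12})$, or a step to a pivot exceeds $H$. The expected number of edges that the rounded route uses on these events is $O(H\varepsilon^{12}+H^2e^{-3H/2})=O(H\varepsilon^{12})$. Each such edge has expected length at most $\Delta([z_0-H-1,z_3+H+1])$. By Fact 3, the total error is

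$$O\big(H^3\cdot H\varepsilon^{12}\cdot HL/\varepsilon\big)=O(\varepsilon L).$$

Finally, by (7) and Lemma 5, the charges of these quadruples contribute at most $(1+O(\varepsilon))\,2.599L$. ∎

By Lemmas 2, 6, and 7, an admissible sample gives a tour of expected value at most $(2.599+O(\varepsilon))OPT$ for a rooted instance.

### 2.3 General Case

We now remove the assumption that there is a root. If the total mass is large, adding one costs little.

**Lemma 8** *For some $j\in N$, adding a root at the location of $j$ gives an instance of optimal value at most $(1+2/M)OPT$.*

*Proof.* View the layout of an optimal tour as a circle. Let $T_k$ be the expected length of the closed walk through the labels of $k$ independent uniform positions, in cyclic order. Then $OPT=E[T_Z]$, where $Z$ is Poisson with mean $M$.

Insert the root at a uniform position, at the location of the label found there. The expected value becomes $E[T_{Z+1}]$. Deleting a point from a closed walk saves at most twice the distance to its successor. By symmetry, then, $T_{k+1}\le T_k+2T_{k+1}/(k+1)$. Since $E[T_{Z+1}/(Z+1)]=E[T_Z]/M$, the lemma follows. ∎

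When $M>1/\varepsilon$, we try every location for the root, and delete the root from the resulting tour. Smaller masses are handled directly.

**Lemma 9** *If $M\le1/\varepsilon$, a tour of value at most $(2+O(\varepsilon))OPT$ can be computed in deterministic polynomial time.*

*Proof.* Divide $[0,M]$ into $k=\varepsilon^{-2}$ equal intervals, indexed modulo $k$. Each has length at most $\varepsilon$, and $k$ is odd. For $|d|<k/2$, put

$$w(d)=\frac{M^2}{2k^2}\Big(e^{-M|d|/k}+e^{-M(k-|d|)/k}\Big).$$

By (1), a layout with average distribution $\nu_i$ in interval $i$ has value within a factor $e^\varepsilon$ of

$$V(\nu)=\sum_{i,d}w(d)\,c(\nu_i,\nu_{i+d}).$$

The function $w$ is even and decreases with $|d|$. It is therefore proportional to a mixture of uniform distributions on sets $\{-R,\dots,R\}$. We use a standard coupling of such distributions (compare [14]). Let $X$ be uniform on this set. Put $Y=X+R$ if $X\le0$, and $Y=X-R-1$ otherwise. Then $Y$ and $X+Y$ are also uniform on it.

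For any points $t_0,\dots,t_{k-1}$,

$$c(\nu_i,\nu_{i+X+Y})\le c(\nu_i,t_{i+X})+c(t_{i+X},\nu_{i+X+Y}).$$

Summing over $i$ and averaging gives

$$V(\nu)\le2\sum_{i,d}w(d)\,c(\nu_i,t_{i+d}).$$

We minimize the right side by trying all $n^k$ choices of the $t_i$ and solving a linear program in $\nu$ for each. If $\nu$ comes from an optimal tour and each $t_i$ is drawn from $\nu_i$, the right side has expectation $2V(\nu)\le2e^\varepsilon OPT$. The minimum is no larger, and Lemma 2 completes the proof. ∎

### 2.4 Derandomization

The only random choice left in the algorithm is $S$. We replace it by a choice from a space small enough to search. The argument is the usual inclusion–exclusion estimate under limited independence, as in [15].

**Lemma 10** *There is an admissible sample whose outcomes can all be listed in polynomial time.*

*Proof.* Let $Q$ be the smallest power of two with $Q\ge|N|/\varepsilon$. Give point $j$ exactly $\lfloor Qm_j/2\rfloor$ tickets. Fix an even constant $k\ge12$ such that $H^{k+1}/(k+1)!\le\varepsilon e^{-H}$.

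Draw each ticket with probability $1/Q$, in a $(k+4)$-wise independent way, and sample one copy of a point for each of its drawn tickets. Random polynomials of degree at most $k+3$ over a binary field of polynomial size provide such a distribution with polynomially many outcomes.

The intensity of four sample points with given positions and labels is at most the product in (7). Condition on these points and on the tickets that produce them. Let $Z$ count the other sample points in $[z_0,z_3]$, and put $\ell=z_3-z_0$. We must show that $\Pr[Z=0]\le\psi(\ell)$.

The variable $Z$ is a sum of $k$-wise independent indicators and an independent Poisson variable. Its mean lies between $\ell/2-(|N|+4)/Q$ and $\ell/2$, and so equals $\ell/2-O(\varepsilon)$.

Suppose that $\ell\le H$. The inclusion–exclusion expansion for the indicators agrees with that for fully independent indicators through order $k$. The Bonferroni inequalities give

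$$\Pr[Z=0]\le e^{-E[Z]}+\frac{H^{k+1}}{(k+1)!}\le(1+O(\varepsilon))\,e^{-\ell/2}.$$

If $\ell>H$, the twelfth central moment of $Z$ is the same as under full independence, namely $O(\ell^6)$. Markov's inequality then gives $\Pr[Z=0]=O(\ell^{-6})$. ∎

The complete algorithm is as follows. If $M\le1/\varepsilon$, it uses Lemma 9. Otherwise, for every root and every outcome of Lemma 10, it solves the linear program, rounds the solution by Lemma 6, and converts the layout to a tour by Lemma 2. It returns the best tour found. The ratio is at most $2.599+O(\varepsilon)$, and a sufficiently small fixed $\varepsilon$ gives our main result.

**Theorem 11.** *For the metric* a priori *TSP with independent activation, a tour of value at most $2.6\cdot OPT$ can be computed by a deterministic polynomial-time algorithm.*

### 2.5 A better ratio in quasi-polynomial time

The walk above uses pivots because an edge between two requests has a cost $c(\nu_i,\nu_{i'})$ that is not linear. By guessing $O(\log n)$ points per slot, we can linearize this cost almost exactly. The next lemma is a simple form of a coreset for the 1-median problem (compare [16]).

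**Lemma 12** *For every distribution $\mu$ on the points, there are a point $o$ and points $t_1,\dots,t_k$ in the support of $\mu$, where $k=O(\varepsilon^{-2}\log n)$, such that the function*

$$f(a)=\frac1k\sum_{l=1}^k\big(c(a,t_l)-c(o,t_l)\big)+\varepsilon\,c(a,o)$$

*satisfies $c(a,\mu)\le c(o,\mu)+f(a)\le(1+4\varepsilon)\,c(a,\mu)$ for every point $a$.*

*Proof.* Let $o$ minimize $c(o,\mu)$, so that $c(a,o)\le2c(a,\mu)$ for all $a$. Draw the $t_l$ independently from $\mu$. Each summand has absolute value at most $c(a,o)$. By Hoeffding's inequality and a union bound, with positive probability the average is within $\varepsilon c(a,o)$ of $c(a,\mu)-c(o,\mu)$ for every $a$. ∎

We now use a simpler walk. Every gap is crossed by rule (a), with its two ends in the roles of $s$ and $s'$. All real type-3 requests are served by round trips, and rule (d) is dropped. The expected length is still affine in the acceptance probabilities.

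In place of a pivot, a template now specifies for each slot $i$ a point $o_i$ and a function $f_i$ of the form in Lemma 12. We require

$$c(a,\nu_i)\le c(o_i,\nu_i)+f_i(a)\qquad\text{for every point }a.$$

These constraints are linear in $(x,y)$ after multiplication by $x_\rho$. In $W_\rho$, we replace each term $c(\nu_{i'},\nu_i)$ by its linear upper bound $c(o_i,\nu_i)+\sum_a\nu_{i'}(a)f_i(a)$.

The objective is now an upper bound on the true nominal cost, so the proof of Lemma 6 applies unchanged. By Lemma 12, the reference routes can be made feasible at an extra factor of at most $1+4\varepsilon$. The proof of Lemma 7 therefore applies too, with the new expected total charge in place of $2.599L$.

Gaps occur at rate 1, and each now costs $W_a$ on average. For the Poisson sample, the expected total charge is thus

$$2qL+L+q\Big(G_1-\frac L3\Big)+J. \tag{8}$$

To bound $J$, recall from (2) that $4J=E[G_Z]$, where $Z$ is the length of a sequence that stops after each step with probability $1/3$. We cut this sequence into pieces in two ways, and use subadditivity and Wald's identity.

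First, cut with probability $1/2$ after every step at which the sequence continues. A piece has mean length $3/2$ and mean cost $L$. Since $E[Z]=3$, there are two pieces on average, and so $J\le L/2$.

Second, do the same, but never cut after the first step of a piece. A piece now has mean length 2 and mean cost $\frac13G_1+\frac23(3L-2G_1)=2L-G_1$. There are $3/2$ pieces on average, and so $J+\frac38G_1\le\frac34L$.

Since $q<3/8$, a convex combination of these two inequalities gives $J+qG_1\le(\frac12+\frac23q)L$. Hence (8) is at most

$$\Big(\frac32+\frac7{3e}\Big)L<2.359L.$$

There are $n^{O(\log n)}$ templates. Moreover, each $\mu_i$ is supported on $O(1/p_{\min})$ points, because every point other than the dummy occupies an interval of length at least $(1-\varepsilon)p_{\min}$ in the layout of an optimal tour. It therefore suffices to list multisets $\{t_1,\dots,t_k\}$ with that many distinct elements, which gives $n^{O(1/p_{\min})}$ templates. Sections 2.3 and 2.4 need no change, and we obtain the following theorem.

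**Theorem 13.** *For the metric* a priori *TSP with independent activation, a tour of value at most $2.36\cdot OPT$ can be computed deterministically in time $n^{O(\min\{\log n,\,1/p_{\min}\})}$ times a polynomial in the input size.*

## 3 Conclusions

We have not optimized the constants. The rounding in Lemma 6 works for any walk whose expected length is affine in the acceptance probabilities, so there is room for better rules than (a)–(e). A larger gain might come from the matching, whose edges serve no points in our algorithm. To use them, one would need a parity correction that also limits the competition between routes.

The gap between our two theorems comes from the cost of linearizing edges between two requests, and we do not know whether 2.36 can be reached in polynomial time on all instances. Our analysis also depends on the order of an optimal *a priori* tour. It gives no new bound relative to the expected length of an optimal tour of the active set.
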